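\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cK}{\mathcal K}

\title{Global null controllability for $n\times n$ asymptotically linear degenerate parabolic systems with one boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ coupled equations $y_t-(x^\alpha y_x)_x=Ay+f(t,x,y)$ on $(0,1)$, $0\le\alpha<2$, with one scalar control at $x=1$. We assume that the linear system ($f=0$) is controllable, that $|f|\le L|y|$, and that near $y=0$ the reaction is $A_0y+O(|y|^{1+\varepsilon})$ with $A_0$ satisfying Kalman's rank condition. We prove that initial data of any size can be driven to zero at a prescribed time $T$ if $f=O(|y|/\log^p|y|)$ at infinity with $p>p_0/\min\{T,1\}$, where $p_0$ depends only on the linear system. If $f=o(|y|)$, this can be done in a time depending on the data. If $f=O(|y|^\theta)$ with $\theta<1$, every time is allowed and the cost is at most $Ce^{C/T}(1+\|y_0\|)$. For $n=2$ we give a smooth globally Lipschitz $f$ of linear growth for which global null controllability fails at every time. The proof combines a time-localized moment method, a spectral gap argument and the source term method.
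\end{abstract}

\section{Introduction}

A scalar semilinear heat equation is null controllable from data of any size when the nonlinearity is globally Lipschitz, or even slightly superlinear \cite{FI,FZ,Crit}. There are related results for degenerate equations \cite{ACF} and for some systems with a distributed control \cite{GP}. They rest on Carleman estimates. For coupled equations with a single boundary control this tool is missing, and the nonlinear null controllability results known to us are local.

Here we obtain global results for the system
\begin{equation}\label{nl}
\begin{cases}
y_t-(x^\alpha y_x)_x-Ay=f(t,x,y) & \text{in } Q_T=(0,T)\times(0,1),\\
y(t,1)=Bv(t) & \text{in }(0,T),\\
y(t,0)=0\ \text{ if }\alpha<1,\quad (x^\alpha y_x)(t,0)=0\ \text{ if }\alpha\ge1 & \text{in }(0,T),\\
y(0,\cdot)=y_0 & \text{in }(0,1).
\end{cases}
\end{equation}
The state $y$ takes values in $\R^n$, the control $v$ is scalar, $\alpha\in[0,2)$, $A\in\R^{n\times n}$ and $B\in\R^n$. The function $f:(0,\infty)\times(0,1)\times\R^n\to\R^n$ is always measurable in $(t,x)$ and continuous in $y$. The initial datum lies in the space $X=H^{-1}_\alpha(0,1)^n$ of Section~\ref{s2}.

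We say that $v$ \emph{drives $y_0$ to zero at time $T$} if \eqref{nl} has a solution with $y(T)=0$. The solution is unique when $f$ is globally Lipschitz in $y$; see Proposition~\ref{apriori}. The system is \emph{globally null controllable at time $T$} if every $y_0\in X$ can be driven to zero at time $T$.

The linear theory concerns the system
\begin{equation}\label{lin}
y_t-(x^\alpha y_x)_x-My=g,\qquad\text{with the boundary and initial conditions of \eqref{nl},}
\end{equation}
where $M\in\R^{n\times n}$. Let $\lambda_k$, $\Phi_k$ be the eigenvalues and normalized eigenfunctions of $-\partial_x(x^\alpha\partial_x)$. For $g=0$, controllability is governed by Kalman's condition
\begin{equation}\label{rank}
\operatorname{rank}[B\,|\,MB\,|\cdots|\,M^{n-1}B]=n
\end{equation}
and by the spectral condition
\begin{equation}\label{spec}
\lambda_k-\lambda_l\ne\mu-\mu'\qquad\text{for all }k\neq l\text{ and all eigenvalues }\mu,\mu'\text{ of }M.
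\end{equation}
See \cite{FGT,ABGT,BBGO} for $\alpha=0$, \cite{AHSS,AHS} for two degenerate equations, and \cite{HMT} for $n$ degenerate equations controlled at $x=0$. We call an index $k$ \emph{resonant for $M$} if $\lambda_k-\lambda_l$ is a difference of two eigenvalues of $M$ for some $l\ne k$.

The closest nonlinear result is due to Arias, Hajjaj and Sbai \cite[Theorem 1.3]{AHS}. They take
\begin{equation}\label{canon}
n=2,\qquad A=\begin{pmatrix}0&a_1\\1&a_2\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix},
\end{equation}
where $A$ has distinct eigenvalues and satisfies \eqref{spec}, and they assume
\begin{equation}\label{ahs}
|f(y)-f(z)|\le C|y_2^2-z_2^2|,\qquad f(y_1,0)=0.
\end{equation}
Their theorem states that sufficiently small data can be driven to zero. It follows the approach of Gonz\'alez-Burgos and Sousa-Neto \cite{GS} to a phase-field system, which is based on the source term method of Liu, Takahashi and Tucsnak \cite{LTT}; see also \cite{Marbach}. Our purpose is to remove the smallness of the data, and to find out which growth of $f$ allows this.

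We start with a linear result. It provides controls which excite a single mode and have a Gaussian profile in time.

\begin{theorem}\label{thm-lin}
Let $M$ satisfy \eqref{rank}. There is $C>0$ with the following property. For every $\ell\in(0,1]$ and every $k$ which is not resonant for $M$, there is a linear map $\xi\mapsto w=w_{k,\ell}[\xi]$ from $\R^n$ to the continuous real functions supported in $[-\ell,\ell]$ such that
\begin{equation}\label{gauss}
|w(t)|\le k^Ce^{C/\ell}\exp\Big(-\lambda_kt-\frac{2\lambda_k}{\ell}t^2\Big)|\xi|,
\end{equation}
and the solution of \eqref{lin} with $g=0$, $v=w$ and $y(-\ell)=0$ equals $e^{t(M-\lambda_k)}\xi\,\Phi_k$ for $t\ge\ell$.
\end{theorem}

For the nonlinear system we use the following hypothesis.
\begin{itemize}
\item[(H)] There are $L\ge1$, $\varepsilon>0$ and a matrix $A_0$ satisfying \eqref{rank} such that, for all $(t,x)$,
\[
|f(t,x,y)|\le L|y|\quad(y\in\R^n),\qquad |Ay+f(t,x,y)-A_0y|\le L|y|^{1+\varepsilon}\quad(|y|\le1).
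\]
\end{itemize}
The constant $L$ may be large. The basic case is $A_0=A$. We measure the growth of $f$ at infinity by
\[
\omega(s)=\sup\big\{|f(t,x,y)|/|y|:\ t>0,\ x\in(0,1),\ |y|\ge s\big\}.
\]
Our main result is the following.

\begin{theorem}\label{thm-main}
Let $A$ satisfy \eqref{rank} and \eqref{spec}, and let $f$ satisfy {\rm(H)}.
\begin{enumerate}
\item[a)] There is $p_0>0$, depending only on $\alpha,A,B$, such that if $T>0$ and
\[
\omega(s)=O\big((\log s)^{-p}\big)\ \text{ as }s\to\infty\quad\text{for some }p>\frac{p_0}{\min\{T,1\}},
\]
then \eqref{nl} is globally null controllable at time $T$.
\item[b)] There is $\omega_*>0$, depending only on $\alpha,A,B,A_0,L,\varepsilon$, such that if $\lim_{s\to\infty}\omega(s)<\omega_*$, then every $y_0\in X$ can be driven to zero at a time $T\le C\log(2+\|y_0\|_X)$, with $C$ independent of $y_0$. This applies in particular when $\omega(s)\to0$.
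\end{enumerate}
In both cases the control can be taken in $L^\infty(0,T)$.
\end{theorem}

When $f$ grows like a sublinear power, the cost has the same form as for the linear system.

\begin{theorem}\label{thm-cost}
Let $f$ satisfy {\rm(H)} and $|f(t,x,y)|\le L|y|^\theta$ for $|y|\ge1$, where $0\le\theta<1$. The following are equivalent.
\begin{enumerate}
\item[i)] $A$ satisfies \eqref{rank} and \eqref{spec}.
\item[ii)] There is $C>0$ such that, for all $T>0$, every $y_0\in X$ is driven to zero at time $T$ by a control with
\begin{equation}\label{cost}
\|v\|_{L^\infty(0,T)}\le Ce^{C/T}(1+\|y_0\|_X).
\end{equation}
\item[iii)] There are $T,C>0$ such that every $y_0\in X$ is driven to zero at time $T$ by a control with $\|v\|_{L^2(0,T)}\le C(1+\|y_0\|_X)$.
\end{enumerate}
If {\rm i)} holds and $A_0$ also satisfies \eqref{spec}, then $1+\|y_0\|_X$ can be replaced by $\|y_0\|_X$ in \eqref{cost}.
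\end{theorem}

For instance, $f(y)=y_2^2(1+y_2^2)^{\theta/2-1}c$, with any $c\in\R^2$, satisfies \eqref{ahs}, and Theorem~\ref{thm-cost} turns the local result of \cite{AHS} into a global one. Note also that \eqref{spec} is required only of $A$, the linear part at infinity. With $f(y)=(A_0-A)y/(1+|y|^2)$ and a resonant $A_0$, we obtain globally null controllable systems whose linearization at zero is not controllable. As far as we know, Theorems \ref{thm-main} and \ref{thm-cost} are new even for $\alpha=0$ and $n=2$.

In contrast with the scalar case, linear growth cannot be allowed in general.

\begin{theorem}\label{thm-neg}
Let $A,B$ be as in \eqref{canon}, with any $a_1,a_2\in\R$. There is $c_*>0$ such that, if
\[
f_1(t,x,y)\ge c_*|y_2|-c_0,\qquad |f_2(t,x,y)|\le c_0
\]
for some constant $c_0$, then some $y_0\in C_c^\infty(0,1)^2$ cannot be driven to zero at any time by any $L^2$ control.
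\end{theorem}

The smooth, globally Lipschitz function $f(y)=\big(c_*(\sqrt{1+y_2^2}-1),0\big)$ satisfies these inequalities, as well as (H) and \eqref{ahs}. So the range $\theta<1$ in Theorem~\ref{thm-cost} is optimal, and the bound on $\lim\omega$ in Theorem~\ref{thm-main} b) cannot be dropped. We do not know whether $\omega(s)\to0$ alone is enough in arbitrarily small time.

For small bounded data, no condition on the growth or the structure of $f$ is needed.

\begin{corollary}\label{cor-loc}
Let $A$ satisfy \eqref{rank} and \eqref{spec}, and let $|f(t,x,y)|\le L|y|^{1+\varepsilon}$ for $|y|\le1$, with $\varepsilon>0$. There is $C>0$ such that, for $0<T\le1$, every $y_0$ with $\|y_0\|_{L^\infty}\le e^{-C/T}$ is driven to zero at time $T$ by a bounded control, along a solution with $|y|\le1$.
\end{corollary}

The proof of Theorem~\ref{thm-main} divides $(0,T)$ into three stages. In the first one the state is allowed to be large, and $f$ is a small perturbation at that scale. The control prescribes the first $N$ modes at the end of this stage. In the second one there is no control and $f$ is not small. However, the gap $\lambda_{N+1}-\lambda_N$ exceeds the size of the reaction, so a suitable choice of the first $N$ modes makes the nonlinear solution decay like $e^{-\lambda_Nt}$. In the third one the state is small and is brought exactly to zero. High modes are computed forward in time and low modes backward, and a single application of Schauder's theorem links the stages. Theorem~\ref{thm-lin} limits the loss in the first stage to a power of $N$, in a weighted norm. This is the origin of the logarithmic condition.

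Several ingredients are borrowed. Theorem~\ref{thm-lin} is proved by the moment method \cite{FR} with a multiplier, as in \cite{TT,BBGO}. The second stage is the Lyapunov--Perron argument from the theory of inertial manifolds \cite{FST}, in the weighted $L^2$ form of \cite{Mik}. The third stage adapts \cite{LTT}. Fixed point arguments which treat the nonlinearity as a source appear in \cite{NS} for approximately reachable sets, and in \cite{ELM} for the scalar heat equation. Theorem~\ref{thm-neg} is a test function argument in the spirit of \cite{Kaplan}.

\subsection*{Plan of the paper}
Section~\ref{s2} fixes the spaces and the notion of solution. Section~\ref{s3} collects the spectral information. Theorem~\ref{thm-lin} is proved in Section~\ref{s4}, and the nonlinear results in Section~\ref{s5}. The proofs of the well-posedness and spectral statements are in the Appendix.

\section{Preliminary results}\label{s2}

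\subsection{Functional framework}
Let $H^1_\alpha(0,1)$ be the space of $u\in L^2(0,1)$ which are locally absolutely continuous in $(0,1]$ and satisfy $x^{\alpha/2}u_x\in L^2(0,1)$, $u(1)=0$ and, if $\alpha<1$, $u(0)=0$. Its norm is given by $\|u\|_{H^1_\alpha}^2=\|u\|_{L^2}^2+\|x^{\alpha/2}u_x\|_{L^2}^2$. Its dual with pivot space $L^2(0,1)$ is $H^{-1}_\alpha(0,1)$. The operator
\[
\cA u=-(x^\alpha u_x)_x,\qquad D(\cA)=\{u\in H^1_\alpha(0,1):x^\alpha u_x\in H^1(0,1)\},
\]
is self-adjoint and positive, and $(\Phi_k)_{k\ge1}$ is an orthonormal basis of eigenfunctions \cite{Gueye,Moyano}.

We put $H=L^2(0,1)^n$, with norm $\|\cdot\|$, and $X=H^{-1}_\alpha(0,1)^n$. The coefficients of $y\in X$ are $\hat y_k=\langle y,\Phi_k\rangle\in\R^n$, and $\|y\|_X^2=\sum_k(1+\lambda_k)^{-1}|\hat y_k|^2$. We write
\[
P_Ny=\sum_{k\le N}\hat y_k\Phi_k,\qquad P_N^\perp=\mathrm{Id}-P_N .
\]
For a bounded interval $I$, we denote by $\|\cdot\|_I$ the norm of $L^2(I;H)$, and we set $\cY(I)=L^2(I;H)\cap C^0(\overline I;X)$. Matrices carry the Euclidean operator norm. We abbreviate $f(t,x,y(t,x))$ to $f(y)$. The letters $c,C$ denote positive constants which may change from line to line.

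\begin{lemma}\label{emb}
Let $0<\varepsilon<1-\alpha/2$. If $g,z\in H$ and $|g|\le|z|^{1+\varepsilon}$, then $\|g\|_X\le C\|z\|^{1+\varepsilon}$.
\end{lemma}

\begin{proof}
For $u\in H^1_\alpha(0,1)$ we have
\[
|u(x)|^2\le\|u\|_{H^1_\alpha}^2\int_x^1r^{-\alpha}\,dr\le\|u\|_{H^1_\alpha}^2\,x^{-\alpha/2}\int_0^1r^{-\alpha/2}\,dr .
\]
Since $\alpha/2<1-\varepsilon$, it follows that $H^1_\alpha\subset L^{2/(1-\varepsilon)}$ continuously. H\"older's inequality gives $\int|g||u|\le\|z\|^{1+\varepsilon}\|u\|_{L^{2/(1-\varepsilon)}}$.
\end{proof}

\subsection{Well-posedness}
Set $b_k=-\Phi_k'(1)$. We use solutions by transposition, written in the basis $(\Phi_k)$.

\begin{definition}
Let $I=(0,T)$, $y_0\in X$, $v\in L^2(I)$ and $g\in L^2(I;H)$. A solution of \eqref{lin} is a function $y\in\cY(I)$ with $y(0)=y_0$ and
\begin{equation}\label{modes}
\hat y_k'=(M-\lambda_k)\hat y_k+b_kBv+\hat g_k\qquad(k\ge1).
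\end{equation}
A solution of \eqref{nl} is a function $y\in\cY(I)$ with $f(y)\in L^2(I;H)$ which solves \eqref{lin} with $M=A$ and $g=f(y)$.
\end{definition}

If $\phi\in D(\cA)$, its expansion converges in $D(\cA)$, and \eqref{modes} yields
\begin{equation}\label{weak}
\frac{d}{dt}\langle y,\phi\rangle=-\langle y,\cA\phi\rangle+\langle My+g,\phi\rangle-\phi'(1)Bv .
\end{equation}
Solutions on adjacent intervals which agree at the common endpoint can be concatenated. In particular, if $f(t,x,0)=0$, a solution of \eqref{nl} which reaches zero can be continued by zero.

\begin{proposition}\label{wp}
System \eqref{lin} has a unique solution, and
\begin{equation}\label{energy}
\|y\|_{\cY(I)}\le C\big(\|y_0\|_X+\|v\|_{L^2(I)}+\|g\|_{L^1(I;X)}\big),
\end{equation}
where $C$ depends only on $\alpha,M,B$ and an upper bound for $T$. For fixed $y_0$, the map $(v,g)\mapsto y$ sends bounded subsets of $L^2(I)\times L^2(I;H)$ to relatively compact subsets of $L^2(I;H)$.
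\end{proposition}

\begin{proposition}\label{apriori}
Assume $|f(t,x,y)|\le L|y|$, and let $y$ solve \eqref{nl}.
\begin{enumerate}
\item[a)] $\|y\|_{\cY(I)}\le C_T(\|y_0\|_X+\|v\|_{L^2(I)})$.
\item[b)] If $y_0$ and $v$ are bounded, then $|y|\le e^{(\|A\|+L)T}(\|y_0\|_\infty+|B|\,\|v\|_\infty)$.
\item[c)] The solution is unique if $f$ is globally Lipschitz in $y$, uniformly in $(t,x)$. If $y_0$ and $v$ are bounded, a local Lipschitz condition, uniform in $(t,x)$, is enough.
\end{enumerate}
\end{proposition}

\section{Spectral properties of the operators}\label{s3}

\subsection{The scalar operator}
Let $\kappa=1-\alpha/2$ and $\nu=|1-\alpha|/(2-\alpha)$, and let $j_k$ be the $k$-th positive zero of the Bessel function $J_\nu$. By \cite{Gueye,Moyano},
\[
\lambda_k=\kappa^2j_k^2,\qquad \Phi_k(x)=\frac{\sqrt{2\kappa}}{|J_\nu'(j_k)|}\,x^{(1-\alpha)/2}J_\nu(j_kx^\kappa).
\]
In particular $\Phi_1>0$ in $(0,1)$. Since $j_{k+1}-j_k\to\pi$, we have
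\begin{equation}\label{gap}
ck^2\le\lambda_k\le Ck^2,\qquad \lambda_k-\lambda_l\ge c(k^2-l^2)\quad(k>l),\qquad |b_k|=\sqrt{2\kappa\lambda_k}.
\end{equation}
The function
\[
D(z)=\Gamma(\nu+1)\Big(\frac{2\kappa}{\sqrt z}\Big)^{\nu}J_\nu\Big(\frac{\sqrt z}{\kappa}\Big)
\]
is entire. Its zeros are exactly the $\lambda_k$, they are simple, and $|D(z)|\le e^{|\Im\sqrt z|/\kappa}$; see \cite[\S3.31 and Ch.~XV]{Watson}. We shall use the elementary inequalities
\begin{equation}\label{sqrt}
|\Im\sqrt{z+h}|\le|\Im\sqrt z|+\sqrt{|h|},\qquad |\Im\sqrt{\lambda+h}|\le|h|/\sqrt\lambda\qquad(z,h\in\C,\ \lambda>0).
\end{equation}
The first holds because $|\Im\sqrt z|^2=(|z|-\Re z)/2$ is $1$-Lipschitz. The second follows from $|\sqrt{\lambda+h}+\sqrt\lambda|\ge\sqrt\lambda$ for the principal root.

\subsection{The vectorial operator}
On the $k$-th mode, $\cA-M$ acts as the matrix $\lambda_k-M$. The following entire functions separate these matrices from each other. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $M$, repeated according to algebraic multiplicity, and put
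\[
D_k(z)=\frac{D(z)}{z-\lambda_k},\qquad E_k(z)=\prod_{i=1}^nD_k(z+\mu_i).
\]

\begin{proposition}\label{Ek}
Only finitely many indices are resonant for $M$. Moreover, with $C$ independent of $k$:
\begin{enumerate}
\item[a)] $|E_k(z)|\le C\exp(n|\Im\sqrt z|/\kappa)$ for all $z\in\C$;
\item[b)] $E_k(\lambda_l-M)=0$ for $l\ne k$;
\item[c)] if $k$ is not resonant, then $E_k(\lambda_k-M)$ is invertible and $\|E_k(\lambda_k-M)^{-1}\|\le Ck^C$.
\end{enumerate}
\end{proposition}

\section{Boundary controllability of the linear system}\label{s4}

\begin{proof}[Proof of Theorem \ref{thm-lin}]
Replacing $\ell$ by a fixed fraction of it, we may assume $\ell\|M\|\le1/3$. Put $W(z)=\int e^{zt}w(t)\,dt$. By \eqref{modes}, the moment problem to be solved is
\begin{equation}\label{moment}
b_l\,W(\lambda_l-M)B=\delta_{kl}\,\xi\qquad(l\ge1).
\end{equation}
It is enough to find a complex-valued $w$, since its real part is again a solution. By Proposition~\ref{Ek} a), \eqref{sqrt}, and the bounds $1+|u|\le ke^{|u|/k}$ and $1+|\rho|\le2e^{\sqrt{|\rho|}}$, there is $\Theta>0$, depending only on $\alpha$ and $n$, such that
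\begin{equation}\label{Theta}
(1+|u+i\rho|)^n\,|E_k(\lambda_k+u+i\rho)|\le Ck^n\exp\Big(\frac{\Theta|u|}k+\Theta\sqrt{|\rho|}\Big)\qquad(u\in\C,\ \rho\in\R).
\end{equation}

\emph{Step 1: the multiplier.} Let $K=e(\Theta+1)^2$, $m=\lceil2K/\ell\rceil$ and
\[
S(\rho)=\prod_{j>m}\Big(\frac{\sin(K\rho/j^2)}{K\rho/j^2}\Big)^2 .
\]
This is the Fourier transform of an infinite convolution of uniform distributions. That probability measure is even, and it is supported in $[-\ell,\ell]$ because $2K\sum_{j>m}j^{-2}\le\ell$. Hence $S(\rho)\ge\cos1$ for $|\rho|\le1$. Each factor with $j\le(\Theta+1)\sqrt{|\rho|}$ is at most $e^{-1}$, so
\begin{equation}\label{S}
0\le S(\rho)\le\exp\big(m+1-(\Theta+1)\sqrt{|\rho|}\big).
\end{equation}
In particular the measure has a continuous density $\chi\ge0$. Set $a=4(1+\lambda_k)/\ell$ and
\begin{equation}\label{G}
G(z)=\int_{-\ell}^{\ell}\chi(t)e^{zt-at^2}\,dt=\frac1{2\sqrt{\pi a}}\int_\R S(\rho)\exp\Big(\frac{(z-i\rho)^2}{4a}\Big)d\rho .
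\end{equation}
The second expression gives $G(0)\ge c/\sqrt a$. The first gives $\|G(-M)/G(0)-\mathrm{Id}\|\le e^{1/3}-1<1/2$. Therefore $\|G(-M)^{-1}\|\le C\sqrt a$.

\emph{Step 2: interpolation.} By \eqref{rank}, the map $U\mapsto U(-M)B$ is an isomorphism from the complex polynomials of degree less than $n$ onto $\C^n$. So there is a unique such polynomial with
\[
b_k\,E_k(\lambda_k-M)\,G(-M)\,U(-M)B=\xi .
\]
It depends linearly on $\xi$, and its coefficients are at most $Ck^C\sqrt a\,|\xi|$ by Proposition~\ref{Ek} c). The entire function
\[
W(z)=E_k(z)\,G(z-\lambda_k)\,U(z-\lambda_k)
\]
has exponential type at most $\ell$. It satisfies \eqref{moment} by Proposition~\ref{Ek} b).

\emph{Step 3: the estimate.} Let $\sigma,r\in\R$. We insert \eqref{G}, and apply \eqref{Theta} under the integral with $u=\sigma+i(r-\rho)$. This gives
\[
|W(\lambda_k+\sigma+ir)|\le Ck^C|\xi|\int_\R S(\rho)e^{\Theta\sqrt{|\rho|}}\exp\Big(\frac{\Theta(|\sigma|+|r-\rho|)}k+\frac{\sigma^2-(r-\rho)^2}{4a}\Big)d\rho .
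\]
By Young's inequality, the last exponent is at most
\[
\frac{\sigma^2}{2a}-\frac{(r-\rho)^2}{8a}+\frac{3\Theta^2a}{k^2}.
\]
We have $a\le Ck^2/\ell$ and $m\le C/\ell$. Using \eqref{S}, we find that $W$ is bounded on each vertical line and that
\[
\int_\R|W(\lambda_k+\sigma+ir)|\,dr\le k^Ce^{C/\ell}e^{\sigma^2/(2a)}|\xi| .
\]
By the Paley--Wiener theorem, $W(z)=\int e^{zt}w(t)\,dt$ for some $w$ supported in $[-\ell,\ell]$. Fourier inversion on the line $\Re z=\lambda_k+\sigma$ shows that $w$ is continuous and
\[
|w(t)|\le k^Ce^{C/\ell}\exp\Big(-(\lambda_k+\sigma)t+\frac{\sigma^2}{2a}\Big)|\xi| .
\]
The choice $\sigma=at$ gives \eqref{gauss}.
\end{proof}

The usual cost estimate (compare \cite{BBGO,AHS,HMT}) follows. We need it in a form which allows resonances.

\begin{corollary}\label{null}
Let $M$ satisfy \eqref{rank}, and let $N_0\ge0$ be such that no $k>N_0$ is resonant for $M$. For $0<\tau\le1$ there is a linear operator $\mathcal C^M_\tau:P_{N_0}^\perp X\to L^\infty(0,\tau)$, of norm at most $e^{C/\tau}$, such that the solution of \eqref{lin} with $g=0$ and $v=\mathcal C^M_\tau y_0$ satisfies $y(\tau)=0$.
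\end{corollary}

\begin{proof}
Take $\ell=\tau/2$ and $v(t)=-\sum_{k>N_0}w_{k,\ell}[e^{\ell(M-\lambda_k)}\hat y_{0,k}](t-\ell)$. Since $-t-2t^2/\ell\le\ell/8$, estimate \eqref{gauss} gives
\[
\|v\|_\infty\le e^{C/\tau}\|y_0\|_X\sum_kk^Ce^{-7\lambda_k\ell/8}.
\]
The sum is bounded by a constant times a power of $1/\tau$. By Theorem~\ref{thm-lin}, the $k$-th term of $v$ cancels the $k$-th mode of the free solution at time $\tau$ and contributes nothing to the other modes at that time.
\end{proof}

\section{Boundary controllability of the nonlinear system}\label{s5}

In Sections \ref{s51} and \ref{s52}, the matrix $A$ satisfies \eqref{rank} and \eqref{spec}, and $f$ satisfies (H).

\subsection{Three results for the non-homogeneous system}\label{s51}
Each of the next propositions corresponds to one stage. The first uses a weight whose logarithmic derivative crosses $\lambda_1,\dots,\lambda_N$ in turn. Each mode is controlled near its crossing time.

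\begin{proposition}\label{stage1}
Let $N\ge1$ and $\ell,\tau>0$ satisfy
\begin{equation}\label{c0}
\ell\big(2+\log(1+\ell^2\lambda_N)\big)\le\tau\le1,
\end{equation}
and let $I=(0,\tau)$. There are a continuous function $\varphi:\overline I\to[-2\lambda_N\ell,0]$ and a linear map $(\zeta^-,g)\mapsto v$ from $P_NH\times L^2(I;H)$ to $L^\infty(I)$ with the following properties. The solution of \eqref{lin} with $M=A$ and $y_0=0$ satisfies
\[
y(\tau)=\zeta^-+\mathcal Eg,\qquad\text{where}\quad\mathcal Eg=\int_0^\tau e^{(\tau-t)(A-\cA)}P_N^\perp g(t)\,dt .
\]
Moreover $\|\mathcal Eg\|\le e^{\|A\|}\|e^\varphi g\|_I$ and
\begin{equation}\label{weighted}
\|e^\varphi v\|_\infty+\|e^\varphi y\|_I\le e^{C/\ell}\big(\|\zeta^-\|+\|e^\varphi g\|_I\big),
\end{equation}
where $C$ depends only on $\alpha,A,B$.
\end{proposition}

\begin{proof}
By \eqref{c0}, $\ell\le1/2$ and $\lambda_N\le\ell^{-2}e^{1/\ell}$. So every fixed power of $N$ is at most $e^{C/\ell}$. Put
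\[
t_0=\tau-\ell-\ell\log(1+\ell^2\lambda_N),\qquad t_k=t_0+\ell\log(1+\ell^2\lambda_k)\quad(1\le k\le N).
\]
These times lie in $[\ell,\tau-\ell]$. Define
\[
\gamma(t)=\min\big\{\lambda_N,\ \ell^{-2}(e^{(t-t_0)/\ell}-1)^+\big\},\qquad\varphi(t)=-\int_t^\tau\gamma(r)\,dr .
\]
Then $\varphi$ is convex, $\varphi(\tau)=0$ and $\varphi'(t_k)=\lambda_k$ for $1\le k\le N$. The integrals of $\gamma$ over $(0,t_N)$ and over $(t_N,\tau)$ are each at most $\lambda_N\ell$, which gives the range of $\varphi$. Also $\varphi(t)\ge-\lambda_N(\tau-t)$, which gives the bound on $\mathcal Eg$. For $|t-t_k|\le\ell$ we have $\gamma'(t)\le e(\ell^{-3}+\lambda_k/\ell)$ almost everywhere. Hence
\begin{align}
\varphi(t)&\ge\varphi(t_k)+\lambda_k(t-t_k)&&\text{for }t\in\overline I,\label{low}\\
\varphi(t)&\le\varphi(t_k)+\lambda_k(t-t_k)+\frac{2\lambda_k}\ell(t-t_k)^2+\frac2\ell&&\text{for }|t-t_k|\le\ell.\label{up}
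\end{align}

We choose
\[
v(t)=\sum_{k=1}^Nw_{k,\ell}[\xi_k](t-t_k),\qquad \xi_k=e^{(t_k-\tau)(A-\lambda_k)}\hat\zeta^-_k-\int_0^\tau e^{(t_k-t)(A-\lambda_k)}\hat g_k(t)\,dt .
\]
Theorem~\ref{thm-lin} gives $y(\tau)=\zeta^-+\mathcal Eg$. By \eqref{low}, $e^{\varphi(t_k)}|\xi_k|\le C(\|\zeta^-\|+\|e^\varphi g\|_I)$. By \eqref{gauss} and \eqref{up},
\[
e^{\varphi(t)}\big|w_{k,\ell}[\xi_k](t-t_k)\big|\le k^Ce^{C/\ell}e^{\varphi(t_k)}|\xi_k| .
\]
Summing over $k\le N$ proves the bound on $v$.

To estimate $y$, put $F_k=b_kBv+\hat g_k$. Let first $k\le N$. For $t\le t_k$ we integrate \eqref{modes} forward from $0$, and use $\gamma\le\lambda_k$ on $[0,t_k]$. For $t\ge t_k$ we integrate backward from $\tau$, and use $\gamma\ge\lambda_k$ on $[t_k,\tau]$. In both cases $\varphi(t)-\varphi(r)-\lambda_k(t-r)\le0$ for $r$ in the interval of integration. Thus
\[
e^{\varphi(t)}|\hat y_k(t)|\le C\big(|\hat\zeta^-_k|+\|e^\varphi F_k\|_{L^2(I)}\big).
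\]
For $k>N$ we integrate forward and use $\gamma\le\lambda_N$. Young's convolution inequality and \eqref{gap} give
\[
\|e^\varphi\hat y_k\|_{L^2(I)}\le\frac{C\|e^\varphi F_k\|_{L^2(I)}}{\lambda_k-\lambda_N}\le\frac{C\|e^\varphi v\|_\infty}{k-N}+C\|e^\varphi\hat g_k\|_{L^2(I)} .
\]
Squaring and summing over $k$ completes the proof of \eqref{weighted}.
\end{proof}

In the second stage there is no control. High modes are prescribed at the initial time and low modes at the final time. We put
\[
\beta=\tfrac12(\lambda_{N+1}+\lambda_N),\qquad d=\tfrac12(\lambda_{N+1}-\lambda_N).
\]

\begin{proposition}\label{stage2}
Let $I=(0,T')$, $\zeta^+\in P_N^\perp H$, $\zeta^-\in P_NH$ and $g\in L^2(I;H)$. There is a unique $y\in\cY(I)$ which satisfies \eqref{modes} with $M=0$ and $v=0$, together with $P_N^\perp y(0)=\zeta^+$ and $P_Ny(T')=\zeta^-$. The function $P_N^\perp y$ does not depend on $\zeta^-$, and
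\begin{align*}
e^{\beta T'}\|P_N^\perp y(T')\|&\le\|\zeta^+\|+d^{-1/2}\|e^{\beta t}g\|_I,\\
\|P_Ny(0)\|&\le e^{\beta T'}\|\zeta^-\|+d^{-1/2}\|e^{\beta t}g\|_I,\\
\|e^{\beta t}y\|_I&\le d^{-1/2}\big(\|\zeta^+\|+e^{\beta T'}\|\zeta^-\|\big)+d^{-1}\|e^{\beta t}g\|_I .
\end{align*}
\end{proposition}

\begin{proof}
The functions $u_k=e^{\beta t}\hat y_k$ must solve $u_k'+(\lambda_k-\beta)u_k=e^{\beta t}\hat g_k$. For $k>N$ we have $\lambda_k-\beta\ge d$, and we integrate forward from $0$. For $k\le N$ we have $\lambda_k-\beta\le-d$, and we integrate backward from $T'$. In both cases the kernel is bounded by $e^{-d|t|}$ on a half-line. This function has $L^1$ norm $d^{-1}$ and $L^2$ norm at most $d^{-1/2}$. The estimates follow from the Cauchy--Schwarz and Young inequalities, after summation in $k$.
\end{proof}

For the third stage, let $N_0$ be the largest resonant index for $A_0$, or $N_0=0$ if there is none. Put $f_0(t,x,y)=Ay+f(t,x,y)-A_0y$. Decreasing $\varepsilon$, we may assume $\varepsilon<1-\alpha/2$. By (H),
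\begin{equation}\label{f0}
|f_0(t,x,y)|\le C\min\{|y|,|y|^{1+\varepsilon}\}\qquad\text{for all }y\in\R^n .
\end{equation}
Since $f$ and $f_0$ are continuous in $y$ and grow at most linearly, the maps $z\mapsto f(z)$ and $z\mapsto f_0(z)$ are continuous on $L^2(I;H)$.

\begin{proposition}\label{stage3}
There is $C_1>0$ such that the following holds for $0<\tau\le1$, $I=(0,\tau)$ and $0<\eta\le e^{-C_1/\tau}$. There are a nonempty, closed, bounded, convex set $\cK_\eta\subset L^2(I;H)$ and a continuous map
\[
\{\zeta^+\in P_{N_0}^\perp X:\|\zeta^+\|_X\le\eta\}\times\cK_\eta\to\cY(I)\times L^\infty(I),\qquad(\zeta^+,z)\mapsto(y,v),
\]
such that $(y,v)$ satisfies \eqref{modes} with $M=A_0$ and $g=f_0(z)$, and
\[
y\in\cK_\eta,\quad P_{N_0}^\perp y(0)=\zeta^+,\quad\|P_{N_0}y(0)\|\le\eta,\quad y(\tau)=0,\quad\|v\|_\infty\le e^{C_1/\tau}\eta .
\]
The same holds on any interval of length $\tau$ in $(0,\infty)$.
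\end{proposition}

\begin{proof}
Let $q=\sqrt{1+\varepsilon}$. For $j\ge0$ put
\[
T_j=\tau(1-q^{-j}),\qquad\Delta_j=(T_j,T_{j+1}),\qquad\rho_j=\eta^{q^{j-1}} .
\]
Then $\rho_1=\eta$ and $\rho_j^{1+\varepsilon}=\rho_{j+2}$. For $C_1$ large, $\rho_{j+1}/\rho_j\le\eta^{1-1/q}\le1/2$. We take
\[
\cK_\eta=\{z\in L^2(I;H):\|z\|_{\Delta_j}\le\rho_j\text{ for all }j\ge0\}.
\]
Let $z\in\cK_\eta$ and $g=f_0(z)$. Lemma~\ref{emb}, \eqref{f0} and H\"older's inequality give $\|g\|_{L^1(\Delta_j;X)}\le C\rho_{j+2}$. Define
\[
h_0=\zeta^+,\qquad h_{j+1}=\int_{\Delta_j}e^{(T_{j+1}-t)(A_0-\cA)}P_{N_0}^\perp g(t)\,dt .
\]
Then $h_j\in P_{N_0}^\perp X$ and $\|h_j\|_X\le C\rho_{j+1}$. On $\Delta_j$ set $v(t)=(\mathcal C^{A_0}_{|\Delta_j|}h_j)(t-T_j)$. Let $y^+$ solve \eqref{lin} with $M=A_0$, datum $\zeta^+$, control $v$ and source $P_{N_0}^\perp g$. By Corollary~\ref{null} and induction, $y^+(T_j)=h_j$ for all $j$. The remaining part of the source is treated backward in time:
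\[
y^-(t)=-\int_t^\tau e^{(t-r)(A_0-\cA)}P_{N_0}g(r)\,dr .
\]
This function takes values in the fixed finite-dimensional space $P_{N_0}H$. So on $\overline{\Delta_j}$ we have $\|y^-(t)\|\le C\sum_{i\ge j}\rho_{i+2}\le C\rho_{j+2}$.

Let $y=y^++y^-$. Since $|\Delta_j|=\tau(q-1)q^{-j-1}$, Corollary~\ref{null} and \eqref{energy} give
\begin{equation}\label{tail}
\|v\|_{L^\infty(\Delta_j)}+\|y\|_{\cY(\Delta_j)}\le e^{C_2q^j/\tau}\rho_{j+1}=(e^{C_2/\tau}\eta)^{q^j},
\end{equation}
with $C_2$ independent of $j,\tau,\eta$. If $C_1\ge C_2q/(q-1)$, the right side is at most $\rho_j$, and also at most $e^{C_1/\tau}\eta$. This proves that $y\in\cK_\eta$, that $y(\tau)=0$, and the bound on $v$. Moreover $\|P_{N_0}y(0)\|=\|y^-(0)\|\le C\eta^q\le\eta$ if $C_1$ is large.

On each $(0,T_j)$, the pair $(y,v)$ is a bounded linear function of $(\zeta^+,g)$. By \eqref{tail}, its norm on $(T_j,\tau)$ tends to zero as $j\to\infty$, uniformly in $(\zeta^+,z)$. So the map is continuous. Finally, the bounds on $f_0$ are uniform in $t$, so the interval can be translated.
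\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}\label{s52}
We first join the three stages, leaving the parameters free.

\begin{proposition}\label{fixed}
There are $C_0>0$, depending only on $\alpha,A,B$, and $C_*\ge C_0$, $N_*\ge1$, depending also on $A_0,L,\varepsilon$, with the following property. Let $y_0\in X$ and $s\ge1$, let $N\ge N_*$, $\ell$ and $\tau$ satisfy \eqref{c0}, and assume that
\begin{gather}
\omega(s)\le e^{-C_0/\ell},\label{c1}\\
\lambda_N(T-2\tau)\ge C_*/\tau+\log(s+\|y_0\|_X).\label{c2}
\end{gather}
Then $y_0$ is driven to zero at time $T$ by a control with
\begin{equation}\label{vbound}
\|v\|_\infty\le e^{C_*/\tau}\|y_0\|_X+e^{C_*/\ell+2\lambda_N\ell}\big(s+\omega(s)\|y_0\|_X\big).
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{c2}, $T'=T-2\tau$ is positive. Put $I_1=(0,\tau)$, $I_2=(\tau,T-\tau)$ and $I_3=(T-\tau,T)$.

\emph{Step 1: the constants.} Let $L_1=\|A\|+L\ge1$. By \eqref{gap}, we can choose $N_*>N_0$ such that $d\ge4L_1^2$ for all $N\ge N_*$. Let $v^\circ=\mathcal C^A_\tau y_0$, and let $y^\circ$ be the corresponding solution of \eqref{lin} on $I_1$ with $M=A$ and $g=0$. Thus $y^\circ(\tau)=0$. Choose $C_3$, depending only on $\alpha,A,B$, such that
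\[
\|v^\circ\|_\infty+\|y^\circ\|_{I_1}\le e^{C_3/\tau}\|y_0\|_X\qquad\text{and}\qquad\Lambda:=e^{C_3/\ell}\ge(1+4e^{\|A\|})e^{C/\ell},
\]
where $C$ is the constant in \eqref{weighted}. With $C_0=C_3+1$, condition \eqref{c1} gives $\Lambda\omega(s)\le1/2$. Define
\[
R=2e^{C_3/\tau}\|y_0\|_X+2\Lambda Ls,\qquad m=Ls+\omega(s)R,\qquad r=2e^{\|A\|}m,\qquad\eta=re^{-\beta T'} .
\]
Since $e^{C_3/\tau}\le\Lambda$, we have
\begin{equation}\label{m}
m\le2Ls+2\Lambda\omega(s)\|y_0\|_X\le2L(s+\|y_0\|_X).
\end{equation}
As $\beta\ge\lambda_N$, condition \eqref{c2} gives $\eta\le4Le^{\|A\|}e^{-C_*/\tau}\le e^{-C_1/\tau}$ if $C_*$ is large. So Proposition~\ref{stage3} applies on $I_3$. The set
\[
\cK=\big\{z\in L^2(0,T;H):\ \|e^\varphi z\|_{I_1}\le R,\ \ \|e^{\beta(t-\tau)}z\|_{I_2}\le r,\ \ z|_{I_3}\in\cK_\eta\big\}
\]
is nonempty, closed, bounded and convex.

\emph{Step 2: a map from $\cK$ to itself.} Let $z\in\cK$. Put $g_1=f(z)$ on $I_1$ and $g_2=Az+f(z)$ on $I_2$. Since $|f(z)|\le Ls+\omega(s)|z|$, $\varphi\le0$ and $\tau\le1$, we have
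\[
\|e^\varphi g_1\|_{I_1}\le m,\qquad\|e^{\beta(t-\tau)}g_2\|_{I_2}\le L_1r .
\]
We construct a pair $(y,v)$ in the following order.
\begin{enumerate}
\item Let $\zeta_1^+=\mathcal Eg_1\in P_N^\perp H$. Then $\|\zeta_1^+\|\le r/2$.
\item In Proposition~\ref{stage2} on $I_2$, the datum $\zeta_1^+$ and the source $g_2$ determine $P_N^\perp y$. Its final value $\zeta_2^+$ satisfies $e^{\beta T'}\|\zeta_2^+\|\le r/2+L_1r/\sqrt d\le r$. Hence $\|\zeta_2^+\|_X\le\eta$.
\item Proposition~\ref{stage3}, applied to $(\zeta_2^+,z|_{I_3})$, defines $(y,v)$ on $I_3$. We have $y(T)=0$ and $y(T-\tau)=\zeta_2^++\zeta_2^-$, where $\zeta_2^-\in P_{N_0}H\subset P_NH$ and $\|\zeta_2^-\|\le\eta$.
\item On $I_2$ we set $v=0$, and we define $y$ by Proposition~\ref{stage2} with data $\zeta_1^+,\zeta_2^-$ and source $g_2$. Then
\[
\|e^{\beta(t-\tau)}y\|_{I_2}\le\frac{3r}{2\sqrt d}+\frac{L_1r}d\le r .
\]
Moreover $y(\tau)=\zeta_1^++\zeta_1^-$, where $\zeta_1^-\in P_NH$ and $\|\zeta_1^-\|\le2r=4e^{\|A\|}m$.
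\item On $I_1$ we let $(y,v)$ be the sum of $(y^\circ,v^\circ)$ and the pair given by Proposition~\ref{stage1} for $(\zeta_1^-,g_1)$. Then $y(0)=y_0$, $y(\tau)=\zeta_1^-+\zeta_1^+$, and
\[
\|e^\varphi y\|_{I_1}\le e^{C_3/\tau}\|y_0\|_X+\Lambda m=\frac R2+\Lambda\omega(s)R\le R .
\]
\end{enumerate}
The three pieces agree at $\tau$ and at $T-\tau$, and $y\in\cK$. The control is at most $1$ on $I_3$, so
\[
\|v\|_\infty\le e^{C_3/\tau}\|y_0\|_X+e^{2\lambda_N\ell}\Lambda m+1 .
\]
Together with the first inequality in \eqref{m}, this gives \eqref{vbound} for $C_*$ large.

\emph{Step 3: the fixed point.} Each of the five operations is continuous, so $z\mapsto y$ is continuous on $\cK$. On $(0,T)$, the function $y$ solves \eqref{lin} with $M=0$, datum $y_0$, control $v$ and source
\[
Ay+f(z)\ \text{ on }I_1,\qquad Az+f(z)\ \text{ on }I_2,\qquad A_0y+f_0(z)\ \text{ on }I_3 .
\]
These controls and sources are bounded in $L^2$, uniformly in $z\in\cK$. By Proposition~\ref{wp}, the image of $\cK$ is relatively compact. Schauder's theorem gives a fixed point $y=z$. For this point all three sources equal $Ay+f(y)$. So $y$ solves \eqref{nl}, and $y(T)=0$.
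\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
a) Let $p_0=3C_0$. Since a solution can be continued by zero, we may assume $T\le1$. Fix $y_0$, and for $N\ge N_*$ take
\[
\tau=\frac T3,\qquad\ell=\frac\tau{2+\log(1+\lambda_N)},\qquad s=e^{\lambda_N\tau/2}.
\]
Then \eqref{c0} holds, and \eqref{c2} holds for large $N$. As $N\to\infty$ we have $\omega(s)=O(\lambda_N^{-p})$, whereas $e^{-C_0/\ell}=(e^2(1+\lambda_N))^{-p_0/T}$. Since $p>p_0/T$, condition \eqref{c1} also holds for large $N$. Proposition~\ref{fixed} applies.

b) Take $\tau=1$, $N=N_*$, $\ell=1/(2+\log(1+\lambda_{N_*}))$ and $\omega_*=e^{-C_0/\ell}$. Fix $s\ge1$ with $\omega(s)\le\omega_*$. Proposition~\ref{fixed} applies with $T=2+\big(C_*+\log(s+\|y_0\|_X)\big)/\lambda_{N_*}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-cost} and Corollary \ref{cor-loc}}

\begin{proof}[Proof of Theorem \ref{thm-cost}]
\emph{i) implies ii).} We may assume $T\le1$. Put $\tau=T/3$ and $h=\log(1+\|y_0\|_X)$. For a constant $K\ge N_*$ to be chosen, let
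\[
N=\Big\lceil K\Big(\frac1\tau+\sqrt{\frac h\tau}\Big)\Big\rceil,\qquad\ell=\frac1N,\qquad\sigma=\frac{C_*}\ell+2\lambda_N\ell,\qquad s=(Le^\sigma)^{1/(1-\theta)} .
\]
Then $\omega(s)\le Ls^{\theta-1}=e^{-\sigma}$, which gives \eqref{c1}. Since $\ell^2\lambda_N\le C$ and $\ell\le\tau/K$, condition \eqref{c0} holds for large $K$. Next, $\sigma+\log s\le CN$ with $C$ independent of $K$. So the right side of \eqref{c2} is at most $CN+h$, while the left side is
\[
\lambda_N\tau\ge cN^2\tau\ge\frac c2(KN+K^2h).
\]
Hence \eqref{c2} holds for some $K$ independent of $T$ and $y_0$. We fix this $K$. By \eqref{vbound},
\[
\|v\|_\infty\le(e^{C_*/\tau}+1)\|y_0\|_X+e^{CN}.
\]
Young's inequality gives $CN\le C'/\tau+h$, and \eqref{cost} follows.

Suppose in addition that $A_0$ satisfies \eqref{spec}, so that $N_0=0$. If $\|y_0\|_X>e^{-C_1/T}$, then $1\le e^{C_1/T}\|y_0\|_X$, and the improved bound follows from \eqref{cost}. If $0<\|y_0\|_X\le e^{-C_1/T}$, we apply Proposition~\ref{stage3} on $(0,T)$ with $\zeta^+=y_0$ and $\eta=\|y_0\|_X$. As in Step 3 above, $z\mapsto y$ has a fixed point in $\cK_\eta$. Its control satisfies $\|v\|_\infty\le e^{C_1/T}\|y_0\|_X$. If $y_0=0$ we take $v=0$.

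\emph{ii) implies iii).} This is immediate.

\emph{iii) implies i).} Suppose that i) fails. We claim that there are $\lambda\in\C$ and vectors $e_k\in\C^n$, exactly one or two of which are nonzero, such that
\[
(\lambda_k-A^{\top})e_k=\lambda e_k\quad\text{for all }k,\qquad\sum_kb_k\,e_k^{\top}B=0 .
\]
If \eqref{rank} fails, the Hautus lemma gives an eigenvector $e_1$ of $A^\top$ with $e_1^\top B=0$. If $\lambda_k-\mu=\lambda_l-\mu'$ with $k\ne l$, we take for $e_k,e_l$ multiples of eigenvectors of $A^\top$ associated with $\mu,\mu'$. The two multiples can be chosen, not both zero, so that the sum vanishes. This proves the claim.

Let $\Xi(y)=\sum_ke_k^\top\hat y_k$. By \eqref{modes}, every solution of \eqref{nl} satisfies $\Xi(y)'+\lambda\,\Xi(y)=\Xi(f(y))$. Pick $y_*\in X$ with $\Xi(y_*)\ne0$. For $\rho\ge1$, let $y$ be the solution given by iii) for $y_0=\rho y_*$. Proposition~\ref{apriori} a) gives $\|y\|_{(0,T)}\le C\rho$. Since $y(T)=0$, for every $s\ge1$ we obtain
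\[
\rho\,|\Xi(y_*)|\le C\|f(y)\|_{(0,T)}\le C\big(s+\omega(s)\rho\big).
\]
Divide by $\rho$, let $\rho\to\infty$, and then let $s\to\infty$. This gives $\Xi(y_*)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor-loc}]
Let $\tilde f(t,x,y)=f(t,x,y/\max\{1,|y|\})$. Theorem~\ref{thm-cost} applies to $\tilde f$ with $\theta=0$ and $A_0=A$, and gives a control with $\|v\|_\infty\le Ce^{C/T}\|y_0\|_\infty$. By Proposition~\ref{apriori} b), the solution satisfies $|y|\le e^{C'/T}\|y_0\|_\infty$. When this is at most $1$, we have $\tilde f(y)=f(y)$.
\end{proof}

\begin{remark}
For $\alpha<1$, the same argument recovers \cite[Theorem 1.3]{AHS} with its original data $y_0\in H^{-1}_\alpha\times H^1_\alpha$, and without the assumption of distinct eigenvalues. Under \eqref{canon} and \eqref{ahs}, $f$ depends only on $y_2$, so we truncate only that variable. Theorem~\ref{thm-cost} and Proposition~\ref{apriori} a) give $\|y\|_{(0,T)}\le C_T\|y_0\|_X$. The component $y_2$ has homogeneous boundary conditions and a small source in $L^2(Q_T)$. Hence it is small in $C^0([0,T];H^1_\alpha)\subset C^0(\overline{Q_T})$, and the truncation is inactive. For $\alpha\ge1$ the space $H^1_\alpha$ contains unbounded functions and this inclusion fails. This is why Corollary~\ref{cor-loc} is stated for bounded data.
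\end{remark}

\subsection{Proof of Theorem \ref{thm-neg}}

\begin{proof}
We construct a test function which does not see the control. For $\phi$ smooth on a subinterval of $(0,1]$, and with $\cA$ understood as a differential expression, put
\[
\psi=\cA\phi+\phi,\qquad\mathcal R\phi=a_1\phi+(a_2-1)\psi-\cA\psi .
\]
The equation $\mathcal R\phi=0$ is a linear differential equation of order four, regular at $x=1$. Let $\phi_*$ be its solution with
\[
\phi_*(1)=\phi_*'(1)=\phi_*''(1)=0,\qquad\phi_*'''(1)=-1 .
\]
Then $\phi_*(x)\sim(1-x)^3/6$, so $\phi_*>0$ on some interval $(1-\delta,1)$. We join $\Phi_1$ to $\phi_*$ by a smooth partition of unity inside this interval. This gives $\phi\in C^\infty((0,1])$ which is positive in $(0,1)$, equal to $\Phi_1$ near $0$, and equal to $\phi_*$ near $1$. In particular $\phi,\psi\in D(\cA)$ and $\phi'(1)=0$. The quotient $\mathcal R\phi/\phi$ is continuous in $(0,1)$, constant near $0$ and zero near $1$. So there is $c_*>0$ with $|\mathcal R\phi|\le c_*\phi$.

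Let $y$ solve \eqref{nl}, and put $m(t)=\langle y_1(t),\phi\rangle+\langle y_2(t),\psi\rangle$. We apply \eqref{weak} to each component. The control does not appear, because $\phi'(1)=0$ and the second entry of $B$ is zero. We obtain
\[
m'=m+\int_0^1\big(y_2\,\mathcal R\phi+f_1(y)\phi+f_2(y)\psi\big)\,dx\ \ge\ m-c_1,\qquad c_1=c_0\int_0^1(\phi+|\psi|)\,dx .
\]
Choose $y_0\in C_c^\infty(0,1)^2$ with $m(0)>c_1$. Then $m(t)\ge c_1+(m(0)-c_1)e^t>0$ for every control, as long as the solution exists. Hence $y(t)$ never vanishes.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Propositions \ref{wp} and \ref{apriori}}

\begin{proof}[Proof of Proposition \ref{wp}]
The equations \eqref{modes} determine each $\hat y_k$. Let first $g=0$. Since $\|e^{t(M-\lambda_k)}\|\le Ce^{-\lambda_kt}$ on $I$ and $|b_k|\le C\sqrt{\lambda_k}$, we have
\[
\|\hat y_k\|_{L^2(I)}+\lambda_k^{-1/2}\|\hat y_k\|_{L^\infty(I)}\le C\lambda_k^{-1/2}\big(|\hat y_{0,k}|+\|v\|_{L^2(I)}\big).
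\]
As $\sum\lambda_k^{-1}<\infty$, the series $\sum\hat y_k\Phi_k$ converges in $\cY(I)$, and \eqref{energy} holds. The contribution of $g$ is estimated by Duhamel's formula and Minkowski's inequality.

For compactness we may take $y_0=0$. Each map $(v,g)\mapsto\hat y_k\in L^2(I)$ is compact, because it is given by integral operators with bounded kernels. Moreover
\[
\|P_N^\perp y\|_I^2\le C\|v\|_{L^2(I)}^2\sum_{k>N}\lambda_k^{-1}+C\lambda_N^{-2}\|g\|_I^2 .
\]
So $(v,g)\mapsto y$ is a norm limit of compact operators.
\end{proof}

\begin{proof}[Proof of Proposition \ref{apriori}]
On an interval $\Delta$ we have $\|f(y)\|_{L^1(\Delta;X)}\le L|\Delta|^{1/2}\|y\|_\Delta$. If $\Delta$ is short, this term is absorbed by the left side of \eqref{energy}, and iteration gives a). The same argument, applied to the difference of two solutions, gives c) in the globally Lipschitz case. The locally Lipschitz case then follows from b).

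To prove b), consider first the scalar problem $u_t-(x^\alpha u_x)_x=0$. Assume that its initial value and its boundary value at $x=1$ are in $L^2$ and are at most $m$, where $m\ge0$. If both are smooth with compact support, subtracting a smooth lifting supported near $x=1$ shows that $u$ is a strong solution. Multiplying by $(u-m)^+\in H^1_\alpha(0,1)$ then gives $u\le m$. The general case follows by approximation and \eqref{energy}. In particular, $e^{-t\cA}$ preserves positivity and $e^{-t\cA}1\le1$.

Now let $m=\|y_0\|_\infty+|B|\,\|v\|_\infty$, $L_1=\|A\|+L$ and $(Vu)(t)=\int_0^te^{-(t-r)\cA}u(r)\,dr$. We apply the scalar result and Duhamel's formula to $e\cdot y$, for $e$ in a countable dense set of unit vectors. This gives $|y|\le m+L_1V|y|$. We iterate this inequality. Since $V^j1\le t^j/j!$ and $L_1^jV^j|y|\to0$ in $L^2(Q_T)$, we obtain $|y|\le me^{L_1t}$.
\end{proof}

\subsection{Spectral properties}

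\begin{proof}[Proof of Proposition \ref{Ek}]
By \eqref{gap}, $|\lambda_k-\lambda_l|\ge ck$ for $l\ne k$. So large indices are not resonant.

a) For $|z-\lambda_k|\ge1$ we have $|D_k(z)|\le e^{|\Im\sqrt z|/\kappa}$. For $|z-\lambda_k|\le1$, the maximum principle and \eqref{sqrt} give $|D_k(z)|\le e^{1/\kappa}$. By \eqref{sqrt} again, the shifts by $\mu_i$ only change the constant.

b) If $l\ne k$, then $D_k(z+\mu_i)$ is divisible by $z+\mu_i-\lambda_l$. So $E_k$ is divisible by the characteristic polynomial of $\lambda_l-M$, and the Cayley--Hamilton theorem applies.

c) By the spectral mapping theorem,
\[
\det E_k(\lambda_k-M)=\prod_{i,i'=1}^nD_k(\lambda_k+\mu_i-\mu_{i'}).
\]
This is nonzero when $k$ is not resonant. Hankel's asymptotic formula \cite[\S7.21]{Watson} gives $|J_\nu'(j_k)|\ge ck^{-1/2}$, and $|J_\nu''(z)|\le Ck^{-1/2}$ for $|z-j_k|\le1$, when $k$ is large. Hence $|J_\nu(j_k+h)|\ge ck^{-1/2}|h|$ for small complex $h$, uniformly in large $k$. For $u$ in a fixed bounded subset of $\C$ and large $k$, we have $\sqrt{\lambda_k+u}/\kappa=j_k+h$ with $c|u|/k\le|h|\le C|u|/k$. Therefore
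\[
|D_k(\lambda_k+u)|\ge ck^{-\nu-3/2},
\]
where the case $u=0$ follows by continuity. So the determinant has modulus at least $ck^{-C}$ for every nonresonant $k$. Finally, part a) and Cauchy's formula on the circle $|z-\lambda_k|=\|M\|+1$ give $\|E_k(\lambda_k-M)\|\le C$. Cramer's rule completes the proof.
\end{proof}

\end{document}
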